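# Approximation Schemes for Power-Law Cost Flows of Bounded Treewidth and for Nondecreasing Concave Cost Transportation with Few Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We give two deterministic algorithms for network flows whose arc costs are concave, nondecreasing and zero at zero. Both accept $L$-bit integer data and return an exactly feasible flow of cost at most $1+\varepsilon$ times the global minimum. The first requires $f(\theta x)\le 2\theta^{\alpha}f(x)$ for every cost $f$ and $0\le\theta\le1$, as holds for $\mu x^\alpha$. On a capacitated network with $m$ arcs and treewidth $w$, it takes time $(w/(\alpha\varepsilon))^{O(w/\alpha)}m^{1+o(1)}L^{O(1)}$. For square root cost transportation with $p$ suppliers and $q\ge p$ demanders, this is $(p/\varepsilon)^{O(p)}q^{1+o(1)}L^{O(1)}$. Under the exponential time hypothesis, the exponent of $1/\varepsilon$ for treewidth $w$ is optimal up to a constant factor when $w\ge3$ and $\alpha\le1/2$. The second algorithm treats uncapacitated transportation without the growth condition, so fixed charges are allowed. Its running time is a function of $p$ and $\varepsilon$ times a fixed polynomial.

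**Key words:** transportation problem, concave cost flow, approximation scheme, treewidth, change of variables

## 1 Introduction

One commodity is to be shipped from a set $I$ of $p$ suppliers to a set $J$ of $q$ demanders. Given positive supplies $a_i$ and demands $b_j$ with equal totals, and concave functions $f_{ij}$, the concave cost transportation problem (CCTP) is

$$
(\mathbf Q):\left|\ \begin{array}{ll}\text{Minimize}&\sum_{i\in I}\sum_{j\in J}f_{ij}(x_{ij})\\ \text{subject to}&\sum_{j}x_{ij}=a_i,\ i\in I,\quad \sum_i x_{ij}=b_j,\ j\in J,\quad x\ge0.\end{array}\right.
$$

By symmetry we take $p\le q$. This is a special case of the flow problem on a directed graph $(V,E)$ with $m$ arcs,

$$
(\mathbf F):\Big|\ \text{Minimize}\quad c(x):=\sum_{e\in E}f_e(x_e)\quad\text{subject to}\quad \partial x=d,\ \ 0\le x\le u,
$$

where $\partial x(v)$ is the outflow minus the inflow at $v$. The graph of $(\mathbf Q)$ has treewidth $p$.

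These problems model economies of scale and are NP-hard [15]. Mizutani and Yamashita [21] rewrote $(\mathbf Q)$ in cumulative sums of the variables. They obtained a convergent hierarchy of semidefinite relaxations whose block sizes depend on $p$ and the relaxation order, but not on $q$. Their analysis does not bound the work needed for a given accuracy. For square root costs, their experiments at order two left relative gaps of roughly 10 to 30 percent. This raises the question of whether a small $p$, or more generally a small treewidth, makes it possible to approach the global minimum efficiently.

Earlier guarantees need other restrictions. The exact methods of [12, 22] bound the number of supply and demand nodes, restrict their position in a planar network, or bound the numbers of sources and nonlinear arcs. The approximation scheme of [9] also fixes the number of nonlinear arcs. Polynomial and NP-hard cases on grids are identified in [1]. Fully polynomial schemes are known for lot sizing, where the state is a single number [16]. The schemes of [23] concern couplings in which one cost function is applied to all entries.

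Two results are closest to ours. Bienstock and Muñoz [4] approximate polynomial problems of bounded treewidth by linear programs, allowing scaled additive errors in the objective and in the constraints. Chen, Li and Liang [7] give an efficient parameterized scheme for $(\mathbf Q)$, with parameter $p$, when all costs are pure fixed charges.

We answer the question for nondecreasing costs with $f_e(0)=0$, with relative error and exact feasibility.

- If the costs satisfy $f_e(\theta x)\le2\theta^\alpha f_e(x)$, then $(\mathbf F)$ has a $(1+\varepsilon)$-approximation in time $(w/(\alpha\varepsilon))^{O(w/\alpha)}m^{1+o(1)}L^{O(1)}$ (Theorem 1). The sources, sinks and capacities are unrestricted. We know of no earlier fully polynomial scheme even for square root CCTPs with fixed $p$.
- Without this condition, $(\mathbf Q)$ has a $(1+\varepsilon)$-approximation in time $F(p,\varepsilon)(qL)^{O(1)}$ (Theorem 2). This extends the result of [7] to all nondecreasing concave costs, including fixed plus linear costs.
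- Under the exponential time hypothesis (ETH), the exponent of $1/\varepsilon$ in Theorem 1 must be $\Omega(w/\alpha)$ for $w\ge3$ and $\alpha\le1/2$ (Theorem 3).

Rounding the states of a dynamic program destroys feasibility, and repairing even a tiny imbalance may cost more than the optimum. Our first algorithm therefore stores vectors of installed capacities. Adding small multiples of a few extremal vectors lets one stored vector serve a whole box of states. The boxes are taken in cumulative coordinates, as suggested by [21], but the order of summation depends on the state. They play the role of Macbeath regions in convex approximation [3].

Section 2 collects the assumptions and the facts on cuts. Section 3 shows how to shorten a list of capacity vectors. The two algorithms are in Section 4, the lower bounds in Section 5, and some remarks in Section 6.

### 1.1 Notation and Terminology

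For $z\in\mathbb R^B$ and $S\subseteq B$, we write $z(S)=\sum_{i\in S}z_i$. We call $S$ *proper* if $\emptyset\ne S\ne B$. The coordinatewise maximum of two vectors is $y\vee y'$, and $\mathrm{out}(X)$ is the set of arcs leaving a vertex set $X$. Graphs have no loops or isolated vertices, and $m\ge2$. The optimal value is denoted by $\zeta$, and $0<\varepsilon\le1/2$. We regard $(\mathbf Q)$ as an instance of $(\mathbf F)$ with $u_{ij}=b_j$.

A *tree decomposition* assigns a bag $B_t\subseteq V$ to each node $t$ of a tree. Both ends of each arc lie in a common bag, and the nodes whose bags contain a given vertex form a subtree. The *treewidth* is the least possible maximum bag size minus one.

## 2 Designs and Cut Functions for Concave Cost Flows

### 2.1 Assumptions and Known Results

**Assumption 1.**

*1-1. The problem is feasible, and the supplies, demands and capacities are integers of absolute value at most $2^L$.*

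*1-2. Each $f_e$ is concave and nondecreasing on $[0,\infty)$, with $f_e(0)=0$. Either $f_e\equiv0$ or $2^{-L}\le f_e(1)\le2^L$.*

*1-3. Given rational $x\ge0$ and $\beta\in(0,1]$, a dyadic number in $[f_e(x),(1+\beta)f_e(x)]$ can be computed in time polynomial in $L$, $1/\beta$ and the length of $x$.*

Assumption 1 is in force throughout. It allows a jump at zero. A cost given on a bounded interval is extended as a constant. The next assumption is used only in Section 3 and Subsection 4.1.

**Assumption 2.** *The costs are $\alpha$-regular for a given rational $\alpha\in(0,1]$. That is, $f_e(\theta x)\le2\theta^\alpha f_e(x)$ for $0\le\theta\le1$ and $0\le x\le u_e$.*

Examples are sums of terms $\mu x^s$ with $\mu\ge0$ and $\alpha\le s\le1$. Concave quadratics that vanish at zero and are nondecreasing on $[0,u_e]$ are $1$-regular.

Concavity gives $f_e(s+t)\le f_e(s)+f_e(t)$, and $f_e(\lambda s)\le\lambda f_e(s)$ for $\lambda\ge1$. It also implies that some vertex of the feasible region is optimal, and vertices are integral. Clearly $c(y\vee y')\le c(y)+c(y')$. Under Assumption 2,

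$$
c\big((1-\theta)y+\theta y''\big)\le c(y)+2\theta^\alpha c(y'')\qquad\text{for }0\le y\le y''\le u. \tag{1}
$$

We use three known results.

- **(K1)** [14] There is an $x$ with $0\le x\le y$ and $\partial x=d$ if and only if $d(V)=0$ and $d(X)\le y(\mathrm{out}(X))$ for all $X\subseteq V$.
- **(K2)** By [6] and capacity scaling, a maximum flow with $L$-bit integer capacities can be found deterministically in time $m^{1+o(1)}L^{O(1)}$.
- **(K3)** [19, 5] For a graph of treewidth $w$, a rooted binary tree decomposition with $O(m)$ nodes, height $O(\log m)$ and bags of size $O(w)$ can be found in time $2^{O(w)}m$.

For a budget $T>0$ and a precision $\beta$, binary search finds an integer $u_e(T)\in[0,u_e]$ such that

$$
f_e(u_e(T))\le(1+\beta)T,\quad\text{and}\quad u_e(T)\ge x\ \text{ for every integer }x\le u_e\text{ with }f_e(x)\le T. \tag{2}
$$

Indeed, it finds an integer of computed cost at most $(1+\beta)T$ which either equals $u_e$ or is followed by one whose computed cost exceeds $(1+\beta)T$.

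**Lemma 1.** *In time $m^{1+o(1)}L^{O(1)}$, we can either find a flow of cost zero or lower the capacities, without changing $\zeta$, so that $c(u)\le8m^2\zeta$.*

*Proof.* One flow computation on the arcs with $f_e\equiv0$ decides whether $\zeta=0$. If not, $2^{-L}\le\zeta\le m4^L$. Use (2) with $\beta=1$, and call $T$ successful if the capacities $u(T)$ admit a feasible flow. Every $T\ge\zeta$ is successful, and every successful $T$ satisfies $\zeta\le2mT$.

Start just below $2^{-L}/(2m)$ and double $T$ until it is successful. Then $T<2\zeta$. The capacities $u(2mT)$ retain an optimal integral flow, and their cost is at most $4m^2T\le8m^2\zeta$. ■

### 2.2 Networks with Terminals

Let $H$ be a network with a set $B$ of $k\ge1$ *terminals*. Its other vertices are *internal* and have prescribed supplies $d_v$. A *design* is a vector $y$ on the arcs of $H$ with $0\le y\le u$, and its cost is $c(y)$. The set of *states* served by $y$ is

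$$
P(y)=\{\partial x|_B:\ 0\le x\le y,\ \partial x(v)=d_v\text{ for all internal }v\}.
$$

Let $\Gamma$ be minus the total internal supply, and define

$$
g_y(S)=\min\{y(\mathrm{out}(X))-d(X\setminus B):\ X\cap B=S\},\qquad S\subseteq B.
$$

By (K1), $P(y)=\{z: z(B)=\Gamma,\ z(S)\le g_y(S)\text{ for all }S\}$. Taking the union and intersection of two minimizers shows that $g_y$ is submodular. For fixed $S$, the value $g_y(S)$ is nondecreasing and concave in $y$.

We will add *free arcs* between terminals. The free arc $(i,j)$ has cost zero and capacity $\kappa_{ij}\ge0$. Put $\kappa(S)=\sum_{i\in S,\,j\in B\setminus S}\kappa_{ij}$, which is also submodular. With the free arcs, $y$ serves

$$
P^+(y)=\{z: z(B)=\Gamma,\ z(S)\le g_y(S)+\kappa(S)\text{ for all }S\}.
$$

## 3 Reducing the Size of a List of Designs

### 3.1 Observations on Two Terminals

When $k=2$, each nonempty $P(y)$ is an interval. Take a list of designs of similar cost, and let $y^{\max}$ be the one whose interval reaches farthest to the right. Replace $y$ by $(1-\theta)y+\theta(y\vee y^{\max})$. Its right endpoint advances by at least a fraction $\theta$ of its distance from the extreme endpoint. By (1), its cost grows by a factor $1+O(\theta^\alpha)$. Hence the distance from a state to the extreme endpoint matters only up to a small relative error.

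With $k$ terminals there is one such distance for every proper $S\subset B$. We show that it is enough to record $k-1$ of them.

### 3.2 Choosing a Change of Variables

Call $h:2^B\to\mathbb R_+$ *lattice subadditive* if both $h(X\cup Y)$ and $h(X\cap Y)$ are at most $h(X)+h(Y)$ for all $X,Y$. Nonnegative submodular functions have this property, and so do their pointwise maxima. Define

$$
\lambda_{ij}(h)=\min\{h(X): i\in X,\ j\notin X\}.
$$

The next lemma is familiar for submodular functions; see [10].

**Lemma 2.** *If $h$ is lattice subadditive and $S$ is proper, then $h(S)\le k^2\max_{i\in S,\,j\notin S}\lambda_{ij}(h)$.*

*Proof.* If $X_{ij}$ attains $\lambda_{ij}(h)$, then $S=\bigcup_{i\in S}\bigcap_{j\notin S}X_{ij}$. Hence $h(S)\le\sum_{i\in S,\,j\notin S}h(X_{ij})$. ■

An ordering of $B$ has initial segments $S_1\subset\dots\subset S_{k-1}$. The cumulative sums $z(S_1),\dots,z(S_{k-1})$ are coordinates on the hyperplane $z(B)=\Gamma$.

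**Lemma 3.** *For every lattice subadditive $h$ there is an ordering of $B$ with the following property. If $v\in\mathbb R^B$ and $\delta>0$ satisfy $v(B)=0$ and $|v(S_l)|\le\delta h(S_l)$ for $l=1,\dots,k-1$, then $|v(S)|\le k^3\delta h(S)$ for all $S\subseteq B$.*

*Proof.* For $s\ge0$, let $\mathcal L_s$ be the lattice generated under union and intersection by $\emptyset$, $B$ and the sets $X$ with $h(X)\le s$. Let $Y\in\mathcal L_s$ be proper, and take $i\in Y$ and $j\notin Y$. Some generator contains $i$ but not $j$, since otherwise no member of $\mathcal L_s$ would. Thus $\lambda_{ij}(h)\le s$, and Lemma 2 gives $h(Y)\le k^2s$.

As $s$ grows, $\mathcal L_s$ runs through a finite increasing sequence of lattices that ends with $2^B$. Choose a maximal chain in the first, and extend it successively to a maximal chain in each later one. The final chain defines the ordering.

Fix $S$ and put $s=h(S)$, so that $S\in\mathcal L_s$. Let $X\subset X'$ be consecutive in the chosen chain of $\mathcal L_s$. The set $X\cup(S\cap X')$ belongs to $\mathcal L_s$, so it equals $X$ or $X'$. Therefore $S$ is a union of differences $X'\setminus X$. It follows that $v(S)$ is a combination of the values of $v$ on this chain, with coefficients in $\{0,\pm1\}$. At most $k-1$ of these values are nonzero, and each has absolute value at most $\delta k^2s$. ■

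### 3.3 Size Reduction

Fix free capacities $\kappa_{ij}$, a vector $z^\circ\in\mathbb R^B$ and a number $R\ge1$. We only need to serve states in the window

$$
W=\{z:\ |z(S)-z^\circ(S)|\le R\,\kappa(S)\text{ for all proper }S\}.
$$

Let $\mathcal Y$ be a finite nonempty list of designs, each of cost at most $C$, and let $0<\theta\le1$. For each $T\subseteq B$, choose $y^T\in\mathcal Y$ with the largest value of $g_y(T)$. For $y\in\mathcal Y$ and $z\in P(y)$, put

$$
h^T_{y,z}(S)=g_{y\vee y^T}(S)+\kappa(S)-z(S),\qquad h_{y,z}=\max_T h^T_{y,z}.
$$

Each $h^T_{y,z}$ is nonnegative and submodular, so $h_{y,z}$ is lattice subadditive. Although there are $2^k$ designs $y^T$, fewer than $k^2$ are needed at any one state.

**Lemma 4.** *From $y\in\mathcal Y$ and $z\in P(y)$ we can construct a design $y'\ge y$ with $c(y')\le c(y)+2k^2\theta^\alpha C$ and*

$$
g_{y'}(S)+\kappa(S)-z(S)\ge\theta k^{-2}h_{y,z}(S)\qquad\text{for all proper }S.
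$$

*Proof.* Write $h^T$ for $h^T_{y,z}$. For $i\ne j$, choose $T_{ij}$ to maximize $\lambda_{ij}(h^T)$ over $T$. Set

$$
y''=y\vee\bigvee_{i\ne j}y^{T_{ij}},\qquad y'=(1-\theta)y+\theta y''.
$$

Since $c(y'')\le k^2C$, the cost bound follows from (1).

Let $S$ be proper, and take $T$ with $h_{y,z}(S)=h^T(S)$. By Lemma 2, there are $i\in S$ and $j\notin S$ with

$$
k^{-2}h^T(S)\le\lambda_{ij}(h^T)\le\lambda_{ij}(h^{T_{ij}})\le h^{T_{ij}}(S)\le g_{y''}(S)+\kappa(S)-z(S).
$$

Now use $g_{y'}\ge(1-\theta)g_y+\theta g_{y''}$ and $g_y(S)+\kappa(S)\ge z(S)$. ■

We next define the boxes. For proper $S$, let

$$
\rho(S)=\min\{g_{y^S}(S),\ z^\circ(S)+R\kappa(S)\},\qquad \sigma_z(S)=\rho(S)+\kappa(S)-z(S).
$$

If $y\in\mathcal Y$ and $z\in P(y)\cap W$, then $z(S)\le\rho(S)$, and

$$
\kappa(S)\le\sigma_z(S)\le(2R+1)\kappa(S),\qquad \sigma_z(S)\le h_{y,z}(S). \tag{3}
$$

Put $\delta=\theta/(4k^5)$. A *box* is specified by an ordering of $B$ and integers $n_1,\dots,n_{k-1}$ between $0$ and $\log_{1+\delta}(2R+1)$. It consists of the points $z$ with $z(B)=\Gamma$ and

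$$
(1+\delta)^{n_l}\kappa(S_l)\le\sigma_z(S_l)\le(1+\delta)^{n_l+1}\kappa(S_l),\qquad l=1,\dots,k-1.
$$

The number of boxes is $(k\theta^{-1}\log(2R+1))^{O(k)}$.

The reduction examines each $y\in\mathcal Y$ and each box $D$ that meets $P(y)$. It picks any $z'\in D\cap P(y)$ and constructs $y'$ from $(y,z')$ by Lemma 4. It *accepts* $y'$ for $D$ if $D\subseteq P^+(y')$. For each box it keeps the accepted design, if any, whose cost computed with precision $\beta$ is least. Let $\mathcal Y'$ be the list of designs kept.

**Proposition 1.** *The list $\mathcal Y'$ has at most $(k\theta^{-1}\log(2R+1))^{O(k)}$ members, and each dominates a member of $\mathcal Y$. For every $y\in\mathcal Y$ and $z\in P(y)\cap W$, some $\hat y\in\mathcal Y'$ satisfies*

$$
z\in P^+(\hat y),\qquad c(\hat y)\le(1+\beta)\big(c(y)+2k^2\theta^\alpha C\big).
$$

*Proof.* The first assertion is immediate. For the second, take the ordering that Lemma 3 gives for $h=h_{y,z}$. By (3), some box $D$ with this ordering contains $z$. Every $z''\in D$ satisfies

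$$
|(z''-z)(S_l)|\le\delta\sigma_z(S_l)\le\delta h(S_l),
$$

and hence $|(z''-z)(S)|\le k^3\delta h(S)$ for all $S$.

This applies to the point $z'$ picked for the pair $(y,D)$. Therefore $h_{y,z'}\ge(1-k^3\delta)h\ge h/2$. For $z''\in D$ and proper $S$, we obtain

$$
(z''-z')(S)\le2k^3\delta h(S)\le4k^3\delta\,h_{y,z'}(S)=\theta k^{-2}h_{y,z'}(S).
$$

Lemma 4 now gives $z''(S)\le g_{y'}(S)+\kappa(S)$. This also holds for $S=\emptyset$ and $S=B$, where $z''(S)=z'(S)$. Thus $y'$ is accepted for $D$. The design kept for $D$ serves $z$ and costs at most $(1+\beta)c(y')$. ■

Each pair $(y,D)$ requires $2^{O(k)}$ minimum cut computations in $H$ and one linear program with $k$ variables and $O(2^k)$ constraints. Acceptance is tested at the corners of $D$.

## 4 Approximation Schemes

### 4.1 Case: Regular Concave Function

Apply Lemma 1, so that $c(u)\le8m^2\zeta$, and take the decomposition from (K3). Adding one fixed vertex to every bag makes all bags nonempty. By inserting balanced binary trees of copies of bags, we arrange that every arc is assigned to its own leaf, whose bag contains both its ends. The tree still has $n=O(m)$ nodes, height $\ell=O(\log m)$, and bags of size at most $k=O(w)$. Let $E_t$ be the set of arcs assigned to the subtree of $t$.

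Let $\beta,\theta,\eta,\tau$ be the largest powers of two such that

$$
\beta\le\frac{\varepsilon}{8(2\ell+3)},\qquad \theta^\alpha\le\frac{\beta}{8k^2},\qquad \eta^\alpha\le\frac{\varepsilon}{128m^2},\qquad \tau\le\frac{\eta}{k^2n},
$$

and put $R=m/\tau$.

Compute any feasible integral flow $x^\circ$. Its residual graph has a forward copy of each arc $e$ with capacity $u_e-x_e^\circ$ and a backward copy with capacity $x^\circ_e$. Let $r_{ij}$ be the largest bottleneck capacity of a residual path from $i$ to $j$, or zero if there is none. At every node $t$, we create a free arc for each ordered pair of distinct $i,j\in B_t$, with capacity

$$
\kappa_{ij}=\tau\min\{r_{ij},r_{ji}\}.
$$

Let $H_t$ be the network on the vertices of the bags in the subtree of $t$. Its arcs are $E_t$ and the free arcs of the proper descendants of $t$, and its terminals are $B_t$. Every arc incident with an internal vertex belongs to $H_t$. Designs always install the free arcs at full capacity. We write $P_t(y)$ for the states served in $H_t$, and $P_t^+(y)$ when the free arcs of $t$ are added.

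Fix an optimal flow $x^*$. Let $z_t^*$ and $z_t^\circ$ be the states of the restrictions of $x^*$ and $x^\circ$ to $E_t$. The next two lemmas show that the free arcs are large enough to define a useful window and small enough to be removed.

**Lemma 5.** *For every node $t$ and $S\subseteq B_t$, we have $|z^*_t(S)-z^\circ_t(S)|\le R\kappa(S)$.*

*Proof.* Decompose $x^*-x^\circ$ conformally into at most $m$ flows on simple residual cycles. If a cycle carries the amount $s$, then $\min\{r_{ij},r_{ji}\}\ge s$ for any two of its vertices.

A cycle lying entirely inside or outside $E_t$ contributes nothing to $z_t^*-z_t^\circ$. Any other cycle meets $E_t$ in vertex-disjoint paths whose ends lie in $B_t$. Such a path contributes $\pm s$ to $(z_t^*-z_t^\circ)(S)$ if exactly one end lies in $S$, and zero otherwise. Each cycle thus contributes at most $\kappa(S)/\tau$ in absolute value. ■

**Lemma 6.** *If a design $y$ on $E$ admits a feasible flow when all free arcs are added, then $(1-\eta)y+\eta u$ admits a feasible flow without them.*

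*Proof.* Let $\tilde x\le y$ and $\varphi$ be the flows on the original and free arcs, so that $\partial\tilde x+\partial\varphi=d$. Start from $x^\circ$. For each free arc $(i,j)$, send $(1-\eta)/\eta$ times its flow along a widest residual path from $i$ to $j$. This amount is at most $r_{ij}/(k^2n)$, and there are at most $k^2n$ free arcs.

The resulting vector $x'$ therefore satisfies $0\le x'\le u$ and $\partial x'=d+\frac{1-\eta}{\eta}\partial\varphi$. The flow $(1-\eta)\tilde x+\eta x'$ has the required properties. ■

The algorithm builds a list $\mathcal Y_t$ of designs at each node, from the leaves upward.

1. At the leaf of an arc $e$, list the values $(1-\beta)^su_e$ for all integers $s\ge0$ with $(1-\beta)^s\ge\eta$. At a leaf with no arc, list the empty design.
2. At any other node $t$, form all combinations of one design from each child. Group them by $\lceil\log_2\hat c\rceil$, where $\hat c$ is the cost computed with precision $\beta$; designs of cost zero form one group. Apply Proposition 1 to each group, with $z^\circ=z_t^\circ$. Let $\mathcal Y_t$ be the union of the results.
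3. At the root $t$, choose the design $y\in\mathcal Y_t$ of least computed cost among those with $d|_{B_t}\in P^+_t(y)$. Return any feasible flow bounded by $(1-\eta)y+\eta u$.

**Lemma 7.** *Let $\bar x=x^*\vee\eta u$. If $t$ has height $s$, then some $y\in\mathcal Y_t$ satisfies $z_t^*\in P_t^+(y)$ and $c(y)\le(1+\beta)^{2s+2}c(\bar x|_{E_t})$.*

*Proof.* At the leaf of $e$, take the least listed value that is at least $\bar x_e$. It is at most $\bar x_e/(1-\beta)\le(1+\beta)^2\bar x_e$. Leaves with no arc are trivial.

At another node, combine the designs given by induction into a design $y$. In each child $t'$, the chosen design supports a flow with the same net outflow as $x^*|_{E_{t'}}$ at every vertex. Adding these flows shows that $z_t^*\in P_t(y)$. By Lemma 5, $z_t^*$ lies in the window.

Every design in the group of $y$ costs at most $4c(y)$. Proposition 1 thus gives a design serving $z_t^*$ whose cost is at most $(1+\beta)(1+8k^2\theta^\alpha)c(y)\le(1+\beta)^2c(y)$. ■

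**Theorem 1.** *Suppose that $(\mathbf F)$ satisfies Assumptions 1 and 2 and has treewidth at most $w$. A feasible flow of cost at most $(1+\varepsilon)\zeta$ can be computed deterministically in time*

$$
\Big(\frac{w}{\alpha\varepsilon}\Big)^{O(w/\alpha)}m^{1+o(1)}L^{O(1)}.
$$

*For $(\mathbf Q)$ with costs $\mu_{ij}\sqrt{x_{ij}}$ and $L$-bit rationals $\mu_{ij}\ge0$, the time is $(p/\varepsilon)^{O(p)}q^{1+o(1)}L^{O(1)}$.*

*Proof.* Lemmas 6 and 7 show that Step 3 succeeds. We have $2\eta^\alpha c(u)\le\varepsilon\zeta/8$, and hence $c(\bar x)\le(1+\varepsilon/8)\zeta$. By (1), the output costs at most

$$
(1+\beta)^{2\ell+3}(1+\varepsilon/8)\zeta+\varepsilon\zeta/8\le(1+\varepsilon)\zeta.
$$

Every design at $t$ lies between $\eta u$ and $u$ on $E_t$. By concavity, its cost lies between $\eta c(u|_{E_t})$ and $c(u|_{E_t})$. Step 2 therefore has $O(\log(1/\eta))$ groups. Both $\log(1/\eta)$ and $\log R$ are $O(\alpha^{-1}\log(km/\varepsilon))$. By Proposition 1, every list has size at most

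$$
N=\Big(\frac{w\log m}{\alpha\varepsilon}\Big)^{O(w/\alpha)}.
$$

The work at $t$ is dominated by $N^{O(1)}$ cut computations and cost evaluations on $O(k^2n_t)$ arcs, where $n_t$ is the number of nodes in its subtree. Here $\sum_tn_t=O(m\log m)$. All capacities are dyadic, and each level adds only $\log_2(1/\theta)$ bits to those of the leaves.

The values $r_{ij}$ for pairs in a common bag are found in two passes over the tree. The upward pass finds the widest paths within $E_t$ between vertices of $B_t$, and the downward pass finds them in the whole graph. Each step is a Floyd–Warshall computation on $O(k)$ vertices.

By (K2), the total time is $N^{O(1)}m^{1+o(1)}L^{O(1)}$. To remove the powers of $\log m$, let $K=O(w/\alpha)$ be their exponent. If $\log m\le K^2$, then $(\log m)^K\le K^{2K}$. Otherwise $(\log m)^K\le(\log m)^{\sqrt{\log m}}=m^{o(1)}$. ■

### 4.2 Case: General Concave Function

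We now consider $(\mathbf Q)$ without Assumption 2. A small multiple of a design need no longer be cheap, so we treat cheap and expensive arcs separately. This separation, and the rounding of a basic solution, are standard in knapsack schemes [13]. The main task is to find the expensive arcs without enumerating tuples of demanders.

Write $y_j(S)=\sum_{i\in S}y_{ij}$. By the max-flow min-cut theorem, capacities $y$ admit a feasible solution if and only if

$$
\sum_{j\in J}\min\{b_j,y_j(S)\}\ge a(S)\qquad\text{for all }S\subseteq I. \tag{4}
$$

To *guess* a quantity means to try all its possible values. A run that cannot proceed is discarded, and we return the feasible solution of least computed cost. Costs are computed with precision $\varepsilon$.

As in Lemma 1, we may assume $\zeta>0$. Guess a power of two $Z$ with $2\zeta\le Z<4\zeta$. Let the *price* $c_{ij}$ be the computed value of $f_{ij}(b_j)$, and put $\delta=\varepsilon/(p2^p)$.

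Let $x^*$ be an optimal vertex. Its support is a forest, so at most $p-1$ demanders are *split* between several suppliers. For any other $j$, let $c_j^*$ be the price of the arc that serves it. Then $\sum_jc_j^*\le Z$.

The intervals $(\gamma Z,\gamma Z/\delta]$, for $\gamma=\delta^2,\delta^3,\dots,\delta^{\lceil1/\delta\rceil+1}$, are disjoint. Guess a $\gamma$ for which the values $c^*_j$ in its interval sum to at most $\delta Z$. Call an arc *cheap* if $c_{ij}\le\gamma Z$, and let $N_j$ be the set of suppliers with a cheap arc to $j$. Call $j$ *special* if it is split or $c_j^*>\gamma Z$. The number of special demanders is

$$
K\le p+2\delta/\gamma\le3\delta/\gamma.
$$

Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_1$ is the cost of serving the special demanders in $x^*$.

For a set $A$ of cheap arcs, let $c(A)$ be its total price. Let $g_A(S)$ be the total demand of the demanders that $A$ joins to $S$. Define $A^*$ to consist of the arcs used by $x^*$ at nonspecial demanders, together with all cheap arcs at special ones. Since $Kp\gamma\le3p\delta\le2\varepsilon$,

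$$
c(A^*)\le(1+\varepsilon)\zeta_0+2\varepsilon Z\le2Z. \tag{5}
$$

Also, $a(S)=\sum_jx_j^*(S)$ gives

$$
a(S)\le g_{A^*}(S)+\sum_{j\text{ special},\ N_j\cap S=\emptyset}x_j^*(S). \tag{6}
$$

We first find a substitute for $A^*$.

**Lemma 8.** *Given items with sizes $b_j>0$ and prices $0\le c_j\le\delta Z$, we can compute a set $\Lambda$ of $O(\delta^{-2})$ numbers with the following property. Every set $X$ of items with $c(X)\le2Z$ has a superset $X'$ such that $c(X'\setminus X)\le3\delta Z$ and $b(X)\le\lambda\le b(X')$ for some $\lambda\in\Lambda$.*

*Proof.* Sort the items by nonincreasing ratio $b_j/c_j$, with items of price zero first. Cut the sequence into blocks, closing a block as soon as its price exceeds $\delta Z$. Each block has price at most $2\delta Z$. Let $U_l$ be the union of the first $l$ blocks, and let $\phi_l$ be the ratio of its last item. The set $\Lambda$ consists of the total size of all items and the numbers

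$$
b(U_l)+s\,\delta Z\phi_l,\qquad l\le2/\delta+2,\quad c(U_l)>0,\quad s=0,1,\dots,\lfloor2/\delta\rfloor.
$$

If the items outside $X$ have total price at most $\delta Z$, let $X'$ contain all items. Otherwise take the least $l$ with $c(U_l\setminus X)>\delta Z$. Then $(l-1)\delta Z\le c(U_{l-1})\le2Z+\delta Z$, so $l\le2/\delta+2$. The set $X'=X\cup U_l$ satisfies $c(X'\setminus X)\le3\delta Z$. By the sorting,

$$
b(X')-b(X)\ge\delta Z\phi_l,\qquad 0\le b(X')-b(U_l)\le2Z\phi_l.
$$

The largest listed number for this $l$ that does not exceed $b(X')$ is the required $\lambda$. ■

**Lemma 9.** *With $\delta^{-O(2^p)}$ guesses, we can find a set $A$ of cheap arcs such that $g_A\ge g_{A^*}$ and $c(A)\le c(A^*)+4\varepsilon Z$.*

*Proof.* For each $S\subseteq I$, apply Lemma 8 to the demanders with $N_j\cap S\neq\emptyset$, with prices $\min_{i\in N_j\cap S}c_{ij}$. Take for $X$ those that $A^*$ joins to $S$. For each $j\in X'\setminus X$, add the cheapest arc from $S$ to $j$. Doing this for all $S$ gives a set $A'$ and listed numbers $\lambda_S$ with

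$$
c(A')\le c(A^*)+3\varepsilon Z,\qquad g_{A^*}(S)\le\lambda_S\le g_{A'}(S).
$$

Guess all the $\lambda_S$. Solve the following linear program in variables $\xi_{jT}\ge0$, for $j\in J$ and $T\subseteq N_j$:

$$
\begin{array}{ll}\text{Minimize}&\sum_{j,T}\xi_{jT}\sum_{i\in T}c_{ij}\\ \text{subject to}&\sum_T\xi_{jT}=1,\ j\in J,\qquad\sum_j\sum_{T:\,T\cap S\ne\emptyset}b_j\xi_{jT}\ge\lambda_S,\ S\subseteq I.\end{array}
$$

Its value is at most $c(A')$. A basic optimal solution has at most $q+2^p$ positive variables, so at most $2^p$ demanders use more than one set $T$. Give these demanders all their cheap arcs, and give every other demander its selected set. The price rises by at most $2^pp\gamma Z\le\varepsilon Z$, and $g_A(S)\ge\lambda_S$ for all $S$. ■

It remains to choose demanders to take the place of the special ones. If $K=0$, then (6) shows that $A$ already suffices. Otherwise we guess $K$ and a partition $J_1,\dots,J_K$ of $J$ with exactly one special demander $j_s^*$ in each $J_s$. By color coding [2], a family of $2^{O(K)}\log q$ partitions containing such a partition can be constructed in time $2^{O(K)}q^{O(1)}$.

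For each $s$, guess $N^s=N_{j_s^*}$, and delete from $J_s$ every $j$ with $N_j\ne N^s$. For each $i$ and $s$, guess the least positive multiple $T_{is}$ of $\varepsilon Z/(pK)$ that is at least the cost of $x^*$ on the arc $(i,j_s^*)$. For $j\in J_s$, put $y_{ij}=u_{ij}(T_{is})$ as in (2). Then $y\ge x^*$ on all arcs into special demanders.

Any choice of $j_s\in J_s$, for $s=1,\dots,K$, defines capacities as follows. Install $b_j$ on each arc $(i,j)\in A$, install $(1+\varepsilon)y_{ij_s}$ on the other arcs into $j_s$, and install zero elsewhere. By (5) and Lemma 9, the cost of these capacities is at most

$$
c(A)+(1+\varepsilon)^2(\zeta_1+\varepsilon Z)\le(1+O(\varepsilon))\zeta, \tag{7}
$$

whatever the choice.

Let $M(S)=\{s:N^s\cap S=\emptyset\}$. For $s\in M(S)$, the demander $j_s$ is not counted in $g_A(S)$, and it contributes $\min\{b_{j_s},(1+\varepsilon)y_{j_s}(S)\}$ to (4). Hence the capacities admit a feasible solution if, for all $S\subseteq I$ and $U\subseteq M(S)$,

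$$
(1+\varepsilon)\sum_{s\in U}y_{j_s}(S)\ \ge\ \Delta(S,U):=a(S)-g_A(S)-\sum_{s\in M(S)\setminus U}b_{j_s}. \tag{8}
$$

**Lemma 10.** *A choice satisfying (8) can be found in at most $q$ iterations, after a number of guesses that depends only on $p$, $K$ and $\varepsilon$.*

*Proof.* Put $Y^*(S,U)=\sum_{s\in U}y_{j_s^*}(S)$. For each $S$ and each nonempty $U\subseteq M(S)$, guess multiples $\pi_s=\pi_s(S,U)\in[0,1]$ of $\varepsilon/(2K)$ such that

$$
y_{j^*_s}(S)\ge\pi_sY^*(S,U)\ \text{ for }s\in U,\qquad\sum_{s\in U}\pi_s\ge\frac1{1+\varepsilon}.
$$

They exist by rounding down the true shares, or equal shares if $Y^*(S,U)=0$. These guesses are made once, before the iterations begin.

In each iteration, let $j_s$ be a remaining member of $J_s$ with the largest demand. Stop if (8) holds. Otherwise take a violated pair $(S,U)$, find $s\in U$ with $y_{j_s}(S)<\pi_s\Delta(S,U)$, and delete $j_s$ from $J_s$.

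We claim that such an $s$ exists and that no $j_s^*$ is ever deleted. While all $j_s^*$ remain, we have $b_{j_s}\ge b_{j_s^*}$. Then (6) and $g_A\ge g_{A^*}$ give $\Delta(S,U)\le Y^*(S,U)$. A violated pair has $\Delta(S,U)>0$, so $U\neq\emptyset$. Moreover,

$$
\sum_{s\in U}y_{j_s}(S)<\frac{\Delta(S,U)}{1+\varepsilon}\le\sum_{s\in U}\pi_s\Delta(S,U),
$$

so a suitable $s$ exists. Every suitable $s$ satisfies $y_{j_s}(S)<\pi_sY^*(S,U)\le y_{j_s^*}(S)$, and hence $j_s\ne j_s^*$. This proves the claim. Each iteration except the last deletes a demander. ■

There are $O(L+\log q)$ choices of $Z$ and $2^{O(K)}\log q$ partitions. The number of all other guesses is bounded in terms of $p$ and $\varepsilon$. By (7), replacing $\varepsilon$ with a constant fraction of itself gives the following result.

**Theorem 2.** *There is a computable function $F$ such that, for every instance of $(\mathbf Q)$ satisfying Assumption 1, a feasible solution of cost at most $(1+\varepsilon)\zeta$ can be computed deterministically in time $F(p,\varepsilon)(qL)^{O(1)}$.*

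## 5 Lower Bounds on the Running Time

By the sparsification lemma [17], ETH implies that for some $c_0>0$, 3-SAT cannot be solved in time $O(2^{c_0n})$, where $n$ counts the variables and clauses together.

**Theorem 3.** *Assume ETH. There is an absolute constant $c_1>0$ such that, for every fixed integer $w\ge3$ and rational $\alpha\in(0,1/2]$, no algorithm finds $(1+\varepsilon)$-approximate solutions of $(\mathbf F)$ on networks of treewidth at most $w$ in time $(1/\varepsilon)^{c_1w/\alpha}(mL)^{O(1)}$. This holds even for uncapacitated bipartite networks in which each arc into a demander $j$ has cost $(x/b_j)^\alpha$.*

*Proof.* The usual reduction from 3-SAT to Subset Sum [8, Section 34.5.5] produces $2n$ positive numbers and a target, each with $n$ decimal digits. No carries occur when the numbers are added. Put $k=w-2$, and cut the digit positions into $k$ blocks of length at most $\lceil n/k\rceil$. This gives nonzero vectors $v^1,\dots,v^{2n}$ and a target $t$ in $\mathbb Z_+^k$. Some subset of the vectors sums to $t$ if and only if the formula is satisfiable.

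Write $|v|$ for the sum of the coordinates of $v$. We may assume $|t|\le\sum_h|v^h|$. The network has the following vertices and arcs.

- For $l=1,\dots,k$, a supplier $s_l$ has supply $t_l$. A supplier $s_0$ has supply $\sum_h|v^h|-|t|$.
- For each $h$, a supplier $r_h$ has supply $|v^h|$. A demander $(h,0)$ has demand $|v^h|$ and is joined to $r_h$ and $s_0$.
- Whenever $v_l^h>0$, a demander $(h,l)$ has demand $v_l^h$ and is joined to $r_h$ and $s_l$.

Deleting $s_0,\dots,s_k$ leaves disjoint stars, so the treewidth is at most $k+2=w$.

In a flow with no split demander, $r_h$ serves either $(h,0)$ alone or all the $(h,l)$ with $l\ge1$. In the first case, $s_1,\dots,s_k$ supply the vector $v^h$. Such a flow therefore exists exactly when a subset of the vectors sums to $t$. If the network has no feasible flow at all, we reject the formula.

Let $q$ be the number of demanders and $b\le k10^{\lceil n/k\rceil}$ the largest demand. An unsplit demander costs $1$. In an integral flow, a split demander has a smallest positive share $s\in[1/b,1/2]$. Its cost is at least

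$$
1+s^\alpha-s\ \ge\ 1+b^{-\alpha}(1-2^{-1/2})\ \ge\ 1+b^{-\alpha}/4.
$$

Thus $\zeta=q$ for a satisfiable formula, and $\zeta\ge q+b^{-\alpha}/4$ otherwise. An approximation with $\varepsilon$ between $b^{-\alpha}/(16q)$ and $b^{-\alpha}/(8q)$ distinguishes the two cases.

For fixed $w$ and $\alpha$, the assumed algorithm would take time $b^{c_1w}n^{O(1)}\le10^{3c_1n}n^{O(1)}$, since $w\le3k$. This contradicts ETH when $c_1$ is small enough. ■

*Remark 1.* On complete bipartite graphs, the same costs with $\alpha=1/2$ encode unary bin packing with $p$ bins, after padding with unit items. Under ETH, that problem has no algorithm with running time $F(p)n^{o(p/\log p)}$, where $n$ is the input length [18]. Hence square root CCTPs have no scheme with running time $F(p)(qL/\varepsilon)^{o(p/\log p)}$.

*Remark 2.* Assumption 2 cannot simply be dropped from Theorem 1. With two equal supplies and unit fixed charges, distinguishing $\zeta=q$ from $\zeta\ge q+1$ is the Partition problem. By this well-known reduction, $F(2,\varepsilon)$ in Theorem 2 cannot be polynomial in $1/\varepsilon$ unless P = NP.

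*Remark 3.* Theorem 2 does not extend to capacitated arcs, even for $p=3$, unless FPT = W[1]. Given positive integers $v_1,\dots,v_q<b$, deciding whether $K$ of them sum to $U$ is W[1]-hard with parameter $K$ [11]. Give each demander $j$ the demand $b$, zero-cost arcs of capacities $v_j$ and $b-v_j$ from suppliers 1 and 2, and a unit fixed charge from supplier 3. Let $a_1=\sum_jv_j-U$ and $a_3=Kb$, and let $a_2$ balance the totals; if a supply is negative, the answer is no. A flow of cost at most $K$ exists exactly when the answer is yes.

## 6 Concluding Remarks

For regular costs, Theorem 1 also gives fully polynomial schemes for two related models. One is the production-transportation problem with a fixed number of factories, where both production and shipping may be nonlinear. The other is serial lot sizing with a fixed number of echelons and arbitrary capacities. Both networks have bounded treewidth.

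The results concern worst-case complexity, and the algorithms have not been implemented. The function $F$ in Theorem 2 is an iterated exponential. Monotonicity is used throughout, so the decreasing quadratic costs in [21] are not covered. We do not know whether the factor $w^{O(w)}$ in Theorem 1 can be replaced by $2^{O(w)}$ when $\varepsilon$ and $\alpha$ are fixed.
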